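# IMPLICITLY RESTARTED GMRES CAN ESCAPE STAGNATION OF EXPONENTIAL LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicitly restarted GMRES keeps some harmonic Ritz vectors at each restart. We study how much can be gained by varying the retained vectors and the cycle length. Consider a vector at which GMRES first makes progress in step $d$, where $d\ge 11$ is odd, and which satisfies a second-order attraction condition. Near this vector, restarted GMRES stalls for every restart length below $d$. So does every periodic selection rule with subspaces of dimension at most $d/6$. We prove that for almost every nearby initial residual, some sequence of selections escapes using subspaces of dimension at most $7+\log_2 d$. For an open set of nearly orthogonal matrices, the residual can be driven to zero in this way. The results are for exact complex arithmetic. They establish the existence of the selections and do not bound the number of cycles.

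**Key words.** GMRES, implicit restarting, harmonic Ritz values, stagnation, exact shifts

**AMS subject classifications.** 65F10, 15A06

## 1. Introduction.

GMRES [11] is usually restarted to limit its storage, and the restarted method may stall. Morgan [6] proposed carrying harmonic Ritz vectors from one cycle to the next. In [7] he showed that the augmented subspace is again a Krylov subspace. It is generated by Sorensen's implicit restarting [14], with the discarded harmonic Ritz values as shifts. The resulting method is GMRES-IR; see also [3] and the equivalent GMRES-DR [8].

Normally the harmonic Ritz values nearest zero are retained, but the construction allows any subset. Morgan reports a stalled computation [7, Example 6.3] and lists the automatic selection of the retained vectors as future work. Dynamic selection has been useful for eigenvalue problems [15], and variable restart lengths have been useful for GMRES [18].

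Stagnation has been studied in several ways. Zavorin, O'Leary, and Elman [17] characterize complete stagnation. Embree [4] gives systems for which a shorter restart succeeds and a longer one fails. The behavior of the initial cycles can be prescribed almost arbitrarily [2, 13, 16]. These results do not measure the power of the selection itself.

We show that this power is exponential. Suppose GMRES started from $u$ first makes progress at an odd step $d\ge11$, and $u$ is attracting in the sense of section 2.2. For almost every initial residual near $u$, GMRES-IR can reduce the norm by a fixed amount with subspaces of dimension at most $7+\log_2 d$. Only Arnoldi steps and exact harmonic shifts are used, in exact complex arithmetic and with variable cycle lengths. Periodic rules, including the usual one, need dimension greater than $d/6$.

The mechanism is different from deflation. A harmonic Ritz value far outside the spectrum is retained for many cycles. Meanwhile, the other shifts cancel the low-order terms of its factor in the residual polynomial. If it is $1/y$ and the first $D$ terms are cancelled, it changes the residual by $O(y^{D+1})$. This costs $O(|y|^{2D+2})$ in the squared norm and can gain a multiple of $|y|^{2D+1}$. So one extra vector doubles the length of stagnation that can be overcome. Most of our work is to show that the algorithm can be made to produce such a value.

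Section 2 gives background, and section 3 has the lower bound for periodic and related rules. Section 4 studies the vectors that the method can reach. The doubling argument is in section 5, and an example with convergence to zero is in section 6.

## 2. Background on GMRES-IR and stagnation.

Let $A$ be a nonsingular complex matrix, and write $(v,w)=w^*v$. A function of $z$ placed before a vector is evaluated at $A$. Let $\mathcal P_L$ be the polynomials of degree at most $L$ that vanish at zero, with coefficient norm $|f|$. The *moments* of a vector $r$ are
$$\mu_l(r)=(A^lr,r),\qquad l\ge1.$$
Constants may depend on $A$, the subspace dimensions, and the point near which we are working.

### 2.1. Runs.

A *state* $(s,k)$ consists of a starting vector $s$ and a subspace dimension $k$, called the depth. Its *GMRES polynomial* is the $\chi\in1+\mathcal P_k$ that minimizes $\|\chi s\|$. Its residual is $r=\chi s$, and we put $h_k(s)=\|r\|^2$. If $r\ne0$, then $\chi$ is unique. Write
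$$\chi(z)=\prod_{i=1}^k(1-x_iz).$$
We call the $x_i$ the *nodes*. They are the reciprocals of the harmonic Ritz values [5, 7].

GMRES-IR is composed of two operations.

1. *Extend:* An Arnoldi step replaces $(s,k)$ by $(s,k+1)$.
2. *Shift:* An implicit shift at $1/x$, for a node $x$, replaces $(s,k)$ by $((1-xz)s,k-1)$.

After a shift the GMRES polynomial is $\chi/(1-xz)$, because a better one could be multiplied by $1-xz$ to improve on $\chi$. So a shift leaves the residual unchanged. If extending changes the residual by a vector of norm $\eta$, it lowers the squared norm by $\eta^2$.

A *run of dimension $m$* is a sequence of these operations that starts from $(r_0,0)$ and never exceeds depth $m$. A cycle is a group of extensions followed by a group of shifts. GMRES-IR$(m,k)$ extends to depth $m$ and then shifts away the $m-k$ nodes of smallest modulus.

### 2.2. Stagnation.

Call $(u,k)$ *regular* if its residual $r$ is nonzero and its polynomial $\chi$ has degree exactly $k$. Then $\mathcal P_{k+L}=\mathcal P_k\oplus\chi\mathcal P_L$. By the inverse function theorem, every element of $1+\mathcal P_{k+L}$ near $\chi$ has a locally unique analytic factorization
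$$\hat\chi\,\omega,\qquad \hat\chi\in1+\mathcal P_k\ \text{ near }\chi,\qquad \omega\in1+\mathcal P_L\ \text{ near }1. \tag{2.1}$$

Suppose also that $\mu_1(r)=\dots=\mu_L(r)=0$. This is equivalent to $r\perp Au,\dots,A^{k+L}u$. The vectors $u,\dots,A^{k+L}u$ are then independent, since otherwise GMRES would have terminated. For $g\in\mathcal P_k$ and $f\in\mathcal P_L$, the function $\|(\chi+g)e^fu\|^2$ has no linear term, and its quadratic term is
$$B(g,f)=\|(g+\chi f)u\|^2+\operatorname{Re}(f^2r,r). \tag{2.2}$$
Put $\|f\|_*=\min_g\|(g+\chi f)u\|$. Let $S_L$ be the minimum of $\|f\|_*^2$ over monic $f\in\mathcal P_L$ of degree $L$. If $c_\chi$ is the leading coefficient of $\chi$, then
$$S_L=|c_\chi|^2\operatorname{dist}\big(A^{k+L}u,\ \mathrm{Span}\{Au,\dots,A^{k+L-1}u\}\big)^2. \tag{2.3}$$

Let $M_L^k$ be the set of such $u$ for which $B$ is positive definite. Equivalently,
$$|(f^2r,r)|<\|f\|_*^2\qquad\text{for all nonzero } f\in\mathcal P_L. \tag{2.4}$$
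By the implicit function theorem, $M_L^k$ is a real analytic manifold of codimension $2L$. For $s$ near it, there is a unique small $f\in\mathcal P_L$ with $\pi_L(s):=e^fs\in M_L^k$. The retraction $\pi_L$ is analytic and is constant on the local *leaves* $\{e^fs:f\in\mathcal P_L\}$. Note that $M_L^k\subset M_{L-1}^k$.

On $M_{L-1}^k$, define the vector field
$$X_L(s)=\pi_{L-1}'(s)\big[-\overline{\mu_L(r)}\,A^Ls\big].$$
Each trajectory stays in a leaf $\{e^fs:f\in\mathcal P_L\}$. If $t$ is the coefficient of $z^L$ in $f$, then
$$dh_k=2\operatorname{Re}(\mu_L\,dt),\qquad \dot t=-\bar\mu_L. \tag{2.5}$$
Thus $X_L$ is a gradient flow in the single complex variable $t$.

A nonzero $u$ is a *stagnation vector of order $d$* if $\mu_d(u)$ is its first nonzero moment. It is *attracting* if $u\in M_{d-1}^0$, that is, if
$$|(f^2u,u)|<\|fu\|^2\qquad\text{for all nonzero } f\in\mathcal P_{d-1}.$$
The next lemma explains the name.

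**LEMMA 2.1.** *Let $u\in M_L^k$. For $s$ near $u$, extend to depth $k+L$, factor as in* (2.1)*, and shift away the nodes of $\omega$, obtaining $\Phi(s)=\omega s$. Near $u$, the iterates of $\Phi$ converge to an analytic retraction onto $M_L^k$.*

*Proof.* The map $\Phi$ is analytic and fixes $M_L^k$. Let $s=e^fu$ with $f\in\mathcal P_L$. To first order, $\Phi(s)=u+f_1u$ with $f_1\in\mathcal P_L$, and the new residual is $r+\phi u$ with $\phi=g+\chi f_1$. Linearizing the orthogonality conditions gives
$$(qfu,r)+(qu,\phi u)=0\qquad\text{for all }q\in\mathcal P_{k+L}.$$
Take $q=\phi$. By (2.4) and polarization, there is a $\theta<1$ such that
$$\|f_1\|_*^2\le\|\phi u\|^2=-(ff_1r,r)\le\theta\|f\|_*\|f_1\|_*.$$
Use the coordinates $s=e^fv$, with $v\in M_L^k$. Near $u$, the map $\Phi$ contracts $f$ and moves $v$ by $O(|f|)$. The same bounds hold for its holomorphic extension in these real coordinates. So the iterates converge uniformly on a complex neighborhood, and the limit is analytic. ∎

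Taking $k=0$ shows that restarted GMRES$(L)$ stalls near an attracting stagnation vector of order $d$ whenever $L<d$.

## 3. Rules with bounded waiting time.

A run has *waiting time $T$* if, for some $\kappa\ge0$, it always retains the $\kappa$ harmonic Ritz values of smallest modulus and discards the next smallest at least once in any $T$ consecutive cycles. Its other choices are arbitrary. GMRES$(m)$ and GMRES-IR$(m,k)$ have waiting time one, as do the variants that also retain some of the largest values. A *periodic rule* repeats a fixed list of cycle lengths and discarded ranks. Its waiting time is at most its period.

**THEOREM 3.1.** *Let $u$ be an attracting stagnation vector of order $d\ge6m$. For any $T$ and $\tau>0$, there is a neighborhood of $u$ from which every run of dimension $m$ and waiting time $T$ has all residual norms at least $(1-\tau)\|u\|$.*

*Proof.* Let $\|u\|=1$ and $\|r_0-u\|\le\epsilon$. Let cycle $i$ have starting vector $s_i$, polynomial $q_i$, and residual $r_i$. Put
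$$\eta_i=\|r_i-r_{i-1}\|,\qquad E=\sum_{i\le j}\eta_i^2=\|r_0\|^2-\|r_j\|^2.$$
We have $r_j=\exp(-\sum_lP_lz^l/l)\,r_0$, where $P_l$ is the $l$th power sum of the nodes of $q_j$ together with all previously discarded nodes. Let $f$ be the part of this exponent of degree less than $d$. Assume for now that $s_1,\dots,s_j$ lie in a small fixed ball about $u$ and that $f$ is small. Then $E$ and all the nodes are small.

We first bound the discarded nodes. The polynomial $q_i$ differs from the factor retained in the previous cycle by $O(\eta_i)$. Pad each list of nodes with zeros to length $m$. By Ostrowski's bound for the roots of monic polynomials [9], the two lists can be matched within $C\eta_i^{1/m}$. Follow the nodes through these matchings, resetting a node to zero when it is discarded.

Consider a window of $(m+1)T$ cycles, and let $\beta$ be the sum of the bounds $C\eta_i^{1/m}$ over it. At some time in the window, the node discarded with rank $\kappa+1$ has already been reset in that window. At that time $m-\kappa$ nodes have modulus at most $\beta$. Hence the nodes discarded at the end of the window have modulus at most $2\beta$. This also holds for a shorter initial window, because all nodes start at zero. Summing over the cycles gives
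$$\sum_{\text{discarded}}|x|^{2m}\le CE. \tag{3.1}$$

Let $\delta$ be the largest modulus of a node of $q_j$. By (3.1), the part of the exponent beyond $f$ is $O(\delta^d+E^3)$. Since $u$ is attracting, $\|e^fu\|^2\ge1+c|f|^2$. After absorbing $E^3$, we have
$$E+c|f|^2\le C(\epsilon+\delta^d). \tag{3.2}$$

If the power sums of orders $2m,\dots,3m-1$ of $m$ numbers vanish, then the numbers vanish, by a Vandermonde argument. By compactness and scaling, one of these sums for the nodes of $q_j$ has modulus at least $c\delta^{3m-1}$. By (3.1), each is $O(|f|+E)$. So $\delta^{6m-2}\le C(\epsilon+\delta^d)$. Since $d\ge6m$, it follows that $\delta^{6m-2}$, $|f|^2$, and $E$ are all $O(\epsilon)$, uniformly in $j$.

These bounds show that $s_{j+1}\to u$ and $q_{j+1}\to1$ uniformly in $j$ as $\epsilon\to0$. So for small $\epsilon$, our smallness assumptions pass from $j$ to $j+1$. They hold for $j=1$, and hence $E=O(\epsilon)$ for all $j$. ∎

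## 4. The vectors that can be reached.

### 4.1. Closed invariant sets.

Fix $m$ and any set $\Omega$ of initial residuals. From now on, runs have dimension $m$ and shift only nodes with $0<|x|<1/\|A\|$. Say that a set is *thick* at a point if it meets every neighborhood of the point in a set that is not Lebesgue null. Let $\mathcal R_k$ consist of the points at which
$$\{s:(s,k)\text{ is reached by a run from }\Omega\}$$
is thick. The set $\mathcal R_k$ is closed and contains almost every reached vector. So it is thick at each of its points. Also $\mathcal R_k\subset\mathcal R_{k+1}$ for $k<m$.

**LEMMA 4.1.** *Among states with nonzero residual, the preimage of a null set under shifting is null. If $s\in\mathcal R_k$ has nonzero residual and a node $x$ with $|x|<1/\|A\|$, possibly zero, then $(1-xz)s\in\mathcal R_{k-1}$.*

*Proof.* The pairs $(s,x)$ form a semialgebraic set whose projection to $s$ has finite fibers. The map to $s'=(1-xz)s$ also has finite fibers. Indeed, $s'$ determines the residual $r$, and $x$ solves the rational equation
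$$(A(I-xA)^{-1}s',r)=0.$$
If this held identically, then $r$ would be orthogonal to all $A^ls'$ with $l\ge1$. Their span contains $r$, which is impossible.

Divide the semialgebraic set into finitely many smooth pieces on which both maps have constant rank [1]. On pieces of full dimension both maps are local diffeomorphisms, and the other pieces have null images. This proves the first statement.

The leading coefficient of the GMRES polynomial is a rational function of $\operatorname{Re}s$ and $\operatorname{Im}s$. It is nonzero at a vector whose minimal polynomial has degree $k$. So zero nodes occur only on a null set. The second statement now follows from the first and the continuity of the nodes. ∎

We can therefore extend, shift, and take limits within the sets $\mathcal R_k$.

### 4.2. Amplifying a small node.

**LEMMA 4.2.** *Let $u\in\mathcal R_k$ be regular, and let $\mu=\mu_{p+1}$ be the first nonzero moment of its residual, where $p\ge2$ and $k+p\le m$. There is a polynomial $Y$ with the following property. For each $\zeta$ of modulus one, there is a sequence $x\to0$ with $x/|x|\to\zeta$ along which:*

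(a) *$\mathcal R_k$ contains a vector*
$$\exp\big(f-|x|^2\bar\mu z^{p+1}/S_p+\bar x^2Y\big)u+o(|x|^2),\qquad f\in\mathcal P_p,\quad f=O(x),$$
*at which $h_k\le h_k(u)-c|x|^2$;*

(b) *$\mathcal R_{k+1}$ contains a vector $(1-xz)^{-1}v$ with GMRES polynomial $\hat\chi(1-xz)$, where $v-u$ and $\hat\chi-\chi$ are $O(|x|^p)$.*

*Proof.* Let $(s,k+p)$ be near $u$, with polynomial $\hat\chi\omega$ and residual $r$. Let $x\ne0$ be a node of $\omega$, and suppose all nodes of $\omega$ are $O(x)$. Shift $x$ and extend again. The new starting vector is $s'=(1-xz)s$. The residual $r$ is orthogonal to $As',\dots,A^{k+p-1}s'$, while
$$(A^{k+p}s',r)=-x\,(\mu/c_\chi+o(1)).$$
The correction is therefore $\bar x$ times a vector that has a nonzero limit as $s\to u$. By (2.1) and (2.3), the new small factor is
$$\omega_1=\frac{\omega}{1-xz}+a,\qquad a=\bar xa_0+o(x)\in\mathcal P_p, \tag{4.1}$$
where $a_0$ is fixed and has coefficient $\bar\mu/S_p$ at $z^p$. All coefficients of $\omega_1-1$ are $O(x)$. So its nodes are, with relative error $o(1)$, the $p$ different $p$th roots of $-\bar\mu\bar x/S_p$. We may repeat the step with any of them.

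Given a small $\tau$, thickness provides $u'\in\mathcal R_k$ within $\tau^{2p}$ of $u$ that has no zero node at depth $k+p$. Start with the largest node of its small factor. Repeat the step until the chosen node first exceeds $\tau$ in modulus, and then $J$ more times. The last $J$ choices give $p^J$ final directions, which become equally spaced as $\tau\to0$. Letting $\tau\to0$ and then $J\to\infty$, we obtain final nodes $x\to0$ with $x/|x|\to\zeta$.

The nodes shifted before $x$ grow at least geometrically, and the last of them is $O(|x|^p)$. So at the final state, $s-u$, $\hat\chi-\chi$, and $\omega-1$ are $O(|x|^p)$. Shifting the nodes of $\omega$ other than $x$ gives (b). Moreover,
$$\omega s=e^{f_0}u+O(|x|^{2p}),\qquad f_0\in\mathcal P_p,\quad f_0=O(|x|^p).$$

For (a), shift $x$, extend, and shift all nodes of $\omega_1$. By (4.1), this multiplies $\omega s$ by $1+(1-xz)a/\omega$. The logarithm of this factor is $a-xza-a^2/2+O(|x|^3)$. This gives the stated form, with $Y=-a_0^2/2$. The last extension lowers the squared residual norm by at least a constant times $|x|^2$, while $h_k(u')-h_k(u)=O(|x|^{2p})$. ∎

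### 4.3. Removing the first four moments.

We will establish the following properties for increasing $L$.

**(P1)** Near each point of $M_L^k$ there is an analytic retraction onto $M_L^k$, independent of $\Omega$, that maps points of $\mathcal R_k$ into $\mathcal R_k$.

**(P2)** As $s\in\mathcal R_k$ tends to $u\in M_L^k$, the distance from $\pi_L(s)$ to $\mathcal R_k\cap M_L^k$ is $o(\|s-u\|^2)$.

A smooth retraction is a submersion near its image. So (P1) implies that $\mathcal R_k\cap M_L^k$ is thick, relative to $M_L^k$, at each of its points.

**LEMMA 4.3.** *If $k+4\le m$, then* (P1) *and* (P2) *hold for $L=4$.*

*Proof.* Lemmas 2.1 and 4.1 give (P1). For (P2), write $\pi=\pi_4$ and $\Delta=\|s-u\|>0$, and fix a large $K$. Minimize the smooth function
$$F(v)=h_k(v)+\big(K^2\|\pi(v)-\pi(s)\|^2+\Delta^4\big)^{1/2}$$
over the part of $\mathcal R_k$ in a small closed ball about $u$. The difference $h_k(v)-h_k(\pi(v))$ is comparable to $\|v-\pi(v)\|^2$, and $h_k$ is Lipschitz. So $F(v)\le F(s)$ gives
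$$c\|v-\pi(v)\|^2+\tfrac K2\|\pi(v)-\pi(s)\|\le C\Delta^2, \tag{4.2}$$
with constants independent of $K$. In particular, the minimizer $v$ is within $O(\Delta)$ of $u$.

Suppose $\mu_1$ or $\mu_2$ is nonzero at $v$. Extend twice and shift the two small nodes. The residual changes by some $\eta>0$ with $\eta=O(\Delta)$, and $v$ is multiplied by $\omega=1+O(\eta)$ of degree at most two. Since $\log\omega\in\mathcal P_4+O(\eta^3)$, the change in $F$ is at most $-\eta^2+CK\eta^3$. This is negative for small $\Delta$, a contradiction.

Suppose the first nonzero moment is $\mu_3$ or $\mu_4$. Apply Lemma 4.2(a) at $v$. Then $h_k$ drops by $c|x|^2$, and $\pi(v)$ changes by $\pi'(v)[\bar x^2Yv]+o(|x|^2)$. Replacing $\zeta$ by $i\zeta$ reverses the leading term of this change. So for one of the two choices, $F$ again decreases.

Hence $v\in M_4^k$. Since $K$ is arbitrary, (4.2) gives (P2). ∎

## 5. Doubling the order with one more vector.

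We want to show that runs can follow the flow of $X_d$. A point of $M_{d-1}^k$ is *admissible for order $d$* if $d$ is odd, or if $d=2D$ and $|\mu_d|<\epsilon_DS_D$. Here $\epsilon_D>0$ depends only on $D$. It is chosen small enough for the finitely many inequalities below that appeal to admissibility.

### 5.1. States with one small node.

In this subsection, $d\ge11$, $D=\lfloor d/2\rfloor$, and $u\in M_{d-1}^k$ is admissible. Its polynomial is $\chi$, its residual is $r_u$, and $\mu=\mu_d(r_u)\ne0$. The form $B$ and the numbers $S_L$ refer to $u$, and $S=S_D$. We use the Weierstrass elementary factors
$$E_L(z)=(1-z)\exp\Big(\sum_{l\le L}z^l/l\Big)=\exp\Big(-\sum_{l>L}z^l/l\Big).$$

Let $L$ be $D$ or $D-1$. Given $y$ near zero and $u'$ near $u$, we seek $\hat\chi$ near $\chi$ and a small $f\in\mathcal P_L$ such that $v=e^fE_L(yz)u'$ and $r=\hat\chi v$ satisfy
$$(A^lv,r)=0\ \ (1\le l\le k),\qquad \mu_l(r)=0\ \ (1\le l<L),\qquad \sum_{l\ge L}y^{l-L}\mu_l(r)=0. \tag{5.1}$$
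At $y=0$ and $u'=u$, these are the equations for a critical point with positive definite quadratic term (2.2). So they have a locally unique solution, real analytic in $(y,u')$. Define
$$\sigma_L(y,u')=(1-yz)^{-1}v,\qquad V_L(y,u')=\|r\|^2.$$

The polynomials $z\hat\chi$ and $z^l(1-yz)$, $1\le l\le k$, span $\mathcal P_{k+1}$. Also $(A\hat\chi\sigma_L,r)=\sum_ly^{l-1}\mu_l(r)$. So for $y\ne0$, (5.1) says exactly that $(\sigma_L,k+1)$ has GMRES polynomial $\hat\chi(1-yz)$ and that its first $L-1$ moments vanish.

Call $\sigma_L$ *good* if it lies in $M_{L-1}^{k+1}$ and is admissible for order $L$. By the uniqueness in (5.1), a trajectory of $X_L$ through good points keeps the form $\sigma_L(y,u')$, with $u'$ fixed. Its coordinate in (2.5) is
$$t=b+y^L/L,$$
where $b$ is the coefficient of $z^L$ in $f$.

**LEMMA 5.1.** *Suppose $(s,k+1)$ has polynomial $\hat\chi(1-yz)$ with $y\neq0$, and its residual $r$ has vanishing moments below order $L\le D+1$. Put*
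$$\Gamma_L=\sum_{l>L}(l-L)y^{l-2L}\mu_l(r).$$
*As $(s,\hat\chi,y)\to(u,\chi,0)$, the form* (2.2) *of this state on $\mathcal P_{k+1}\times\mathcal P_{L-1}$ is congruent to*
$$B(g,f-\xi z^L)-\operatorname{Re}(\Gamma_L\xi^2)+o(|g|^2+|f|^2+|\xi|^2),$$
*where $g\in\mathcal P_k$, $f\in\mathcal P_{L-1}$, and $\xi\in\mathbb C$.*

*Proof.* We are at a critical point, so a change of coordinates acts by congruence. Use the factor $E_{L-1}(yz)$ in place of $1-yz$, absorbing the difference into $e^f$. Use $w=y^L/L$ in place of $y$, and let $\xi$ be its increment. The first two derivatives of $\log E_{L-1}(yz)$ with respect to $w$ are
$$-\frac{z^L}{1-yz}\qquad\text{and}\qquad-\frac{y^{1-L}z^{L+1}}{(1-yz)^2}.$$
The second contributes $-\operatorname{Re}(\Gamma_L\xi^2)$. The remaining quadratic terms converge to $B(g,f-\xi z^L)$. ∎

For $L\le D$, the last term of (2.2) is here $\operatorname{Re}(\mu_{2L}(r_u)\xi^2)$. For even $L$, (2.3) shows that the number $S_{L/2}$ of $(\sigma_L,k+1)$ is at least $c|y|^2$. Consequently, for any fixed $\theta<1$ and $(y,u')$ close enough to $(0,u)$,
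$$\sigma_L\text{ is good if }\quad y\ne0,\quad|\mu_{2L}(r_u)|+|\Gamma_L|\le\theta S_L,\quad \mu_L(r)=O(|y|^3). \tag{5.2}$$

In the next two lemmas, $o(\cdot)$ refers to $(y,u')\to(0,u)$.

**LEMMA 5.2.** *The solution of* (5.1) *for $L=D$ has the following properties.*

(a) *If $d$ is odd and $u'-u=O(|y|^{D+1})$, then $f=O(y^{D+1})$, $\Gamma_D=O(y)$, and*
$$\mu_D(r)=-\mu y^{D+1}+O(y^{D+2}),\qquad V_D=h_k(u')-\tfrac2d\operatorname{Re}(\mu y^d)+O(y^{d+1}).$$

(b) *Let $u'\in M_{d-2}^k$, let $\alpha=\mu_{d-1}(r_{u'})$, and put $\rho=|y|^{d-D-1}(|\alpha|+|y|)$. Then $f$ and $r-r_{u'}$ are $O(\rho)$, and*
$$\mu_D(r)=-y^{d-D-1}(\alpha+\mu y)+o(\rho). \tag{5.3}$$
*If $d$ is odd, then $\Gamma_D=o(1)$. If $d$ is even, then*
$$\Gamma_D=(D-1)\alpha/y+D\mu+o(1),\qquad \mu_D(r)=S\bar b+\mu b+o(\rho), \tag{5.4}$$
$$V_D=h_k(u')+S|b|^2+\operatorname{Re}(\mu b^2)-2\operatorname{Re}\Big(\frac{\alpha y^{d-1}}{d-1}+\frac{\mu y^d}{d}\Big)+o(\rho^2). \tag{5.5}$$

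*Proof.* Substitute $f=0$ and the GMRES polynomial of $u'$ into (5.1). The errors are $O(|y|^{D+1})$ in case (a) and $O(\rho)$ in case (b). The solution differs from this trial by the same order. So $\mu_l(r)$ equals $\mu_l(r_u)+O(\|A\|^l|y|^{D+1})$ in (a), and $\mu_l(r_{u'})+O(\|A\|^l\rho)$ in (b). Inserting these into the last equation of (5.1) and into $\Gamma_D$ gives the formulas for $\mu_D$ in terms of $y$ and those for $\Gamma_D$.

Next use
$$E_D(yz)=1-\sum_{l=D+1}^{2D+1}y^lz^l/l+O(y^{2D+2}).$$
The sum contributes $-2\operatorname{Re}\sum_l y^l\mu_l(r_{u'})/l$ to $V_D-h_k(u')$. In case (a), all other contributions are $O(y^{2D+2})$. In case (b) with $d$ even, they total $B(g,f)+o(\rho^2)$, where $g$ is the change in the polynomial.

In that case the gradient with respect to $(g,f)$ is the gradient of $B$, up to $o(\rho)$. By (5.1), it vanishes in every variable except $b$, where the complex partial derivative is $\mu_D(r)$. The minimum of $B$ for given $b$ is $S|b|^2+\operatorname{Re}(\mu b^2)$. This gives the rest of (5.4) and (5.5). ∎

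**LEMMA 5.3.** *Let $u'\in M_{d-2}^k$ be near $u$, and let $y\ne0$ be small.*

(a) *If $V_D(y,u')\le h_k(u')$, then $\sigma_D(y,u')$ is good. If it is also an equilibrium of $X_D$, then $y=-(\alpha/\mu)(1+o(1))$, and it is a nondegenerate saddle in the variable $t$.*

(b) *If $d$ is even, then $\sigma_{D-1}(y,u')$ is good, and $V_{D-1}(y,u)>h_k(u)$.*

(c) *If $y\to0$ with $\arg(\mu y^d)\to0$, then eventually $V_D(y,u)<h_k(u)$.*

*Proof.* (a) For odd $d$, goodness follows at once from (5.2). For even $d$, put $a=|\alpha|/(S|y|)$. If $a\ge1/(D-3/4)$, then (5.3)–(5.5) give
$$V_D-h_k(u')\ge S|y|^{2D}\Big(a^2-\frac a{D-1/2}-\big(C_D|\mu|/S+o(1)\big)a^2\Big),$$
where $C_D$ depends only on $D$. This is positive by admissibility. So $a<1/(D-3/4)$, and
$$|\mu|+|\Gamma_D|\le\frac{D-1}{D-3/4}\,S+(D+1)|\mu|+o(1).$$
By admissibility, (5.2) applies.

At an equilibrium $\mu_D(r)=0$, so (5.3) locates $y$. We may then use Lemma 5.1 with $L=D+1$. The moment estimates in the preceding proof give
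$$\Gamma_{D+1}=\mu y^{d-2D-2}(1+o(1)),$$
which tends to infinity. The form in Lemma 5.1 is positive definite on $\xi=0$, and its Schur complement is $-\operatorname{Re}(\Gamma_{D+1}\xi^2)+O(|\xi|^2)$. So it is nonsingular with exactly one negative eigenvalue. At a good point, eliminating all variables but $t$ removes a positive definite block. The Hessian in $t$ therefore has one eigenvalue of each sign.

(b) The substitution used in Lemma 5.2 now gives $f=O(y^D)$ and $r-r_{u'}=O(y^D)$. Hence $\Gamma_{D-1}=O(y)$ and $\mu_{D-1}(r)=O(y^D)$, so (5.2) applies. Since $E_{D-1}(yz)=e^{-y^Dz^D/D}E_D(yz)$, the expansion in that proof, with $b=-y^D/D$, gives
$$V_{D-1}(y,u)-h_k(u)\ge\big(S-(D+1)|\mu|-o(1)\big)|y|^{2D}/D^2>0.$$

(c) For odd $d$, use Lemma 5.2(a). For even $d$, (5.3) and (5.4) give $|b|\le(|\mu|+o(1))|y|^D/(S-|\mu|)$. By admissibility, the term $-2\operatorname{Re}(\mu y^d)/d$ dominates in (5.5). ∎

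### 5.2. The induction.

We use the Bony–Brezis invariance theorem in the following form [10]. Let $X$ be a locally Lipschitz vector field, and let $K$ be closed in its domain. Suppose $\nu\cdot X(u)\le0$ whenever $u\in K$ and the open ball with center $u+\nu$ and radius $\|\nu\|$ misses $K$. Then trajectories that start in $K$ remain there. The hypothesis holds if each $X(u)$ is a nonnegative combination of limits of secant directions of $K$ at $u$.

Put $N(d)=7+\lfloor\log_2d\rfloor$. Then $N(d)=1+N(\lfloor d/2\rfloor)$, and $N(d)\ge d-1$ for $d\le11$.

**PROPOSITION 5.4.** *Let $d\ge5$ and $k+N(d)\le m$.*

(i) *A trajectory of $X_d$ that starts in $\mathcal R_k$ stays in $\mathcal R_k$ as long as it consists of admissible points of $M_{d-1}^k$.*

(ii) *Properties* (P1) *and* (P2) *hold for $L=d$.*

(iii) *Let $d\ge11$, and let $u\in\mathcal R_k\cap M_{d-1}^k$ be admissible with $\mu\ne0$. Then there are nonzero $y\to0$ with $\arg(\mu y^d)\to0$ and $\sigma_D(y,u)\in\mathcal R_{k+1}$.*

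*Proof.* We use induction on $d$, for all $k$ simultaneously. In particular, the results for orders up to $D$ are available at depth $k+1$.

We begin with (iii). Steps 1 and 2 prove the following claim for a small fixed $R>0$.

(∗) *There are $u'\to u$ and trajectories $\sigma_D(y,u')$ of $X_D$ in $\mathcal R_{k+1}$ that reach $|y|=R$ from starting values of $y$ tending to zero. For $d\ge12$, we have $u'\in M_{d-2}^k$.*

*Step 1: the claim for $d=11$.* Apply Lemma 4.2(b) with $p=10$ and $\mu\zeta^{11}>0$. We get a state $s=(1-yz)^{-1}v\in\mathcal R_{k+1}$ with polynomial $\hat\chi(1-yz)$, where
$$y=x+O(x^2),\qquad v-u=O(x^6),\qquad\hat\chi-\chi=O(x^6). \tag{5.6}$$
Expanding $(1-yz)^{-1}$ shows that for any $r=r_u+O(x^6)$,
$$(A^ls,r)=O(|x|^{6-i})\qquad(1\le l\le k+5+i,\ \ 0\le i\le4). \tag{5.7}$$

Extend to depth $k+5$. By (5.7), the residual changes by $\eta=O(x^6)$. The small factor becomes $\omega=1-yz+O(\eta)$. Rescaling $z$ by $y$ and applying (2.1), we obtain $\omega=(1-y'z)\psi$. Here $y'-y=O(\eta|x|^{-4})$, and $\psi$ has coefficients $\psi_i=O(\eta|x|^{i-5})$ for $1\le i\le4$.

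Shift the nodes of $\psi$. This changes $v$ and $\hat\chi$ by $O(\eta)$. The current residual is orthogonal to $As,\dots,A^{k+5}s$. So if we extend again, (5.7) bounds the next correction by
$$C\sum_{i=1}^4|\psi_i||x|^{6-i}=O(|x|\eta).$$
The repeated process therefore converges geometrically and preserves (5.6). Its limit has $\mu_1=\dots=\mu_4=0$. Thus the limit is $\sigma_5(y_1,u')\in\mathcal R_{k+1}$, with $y_1=x+O(x^2)$ and $u'=E_5(y_1z)^{-1}v=u+O(x^6)$.

On $|x|/2\le|y|\le R$, Lemma 5.2(a) and (5.2) show that all points are good and none is an equilibrium. They also show that $V_5(y_1,u')$ is below every value on the inner circle. By (i) for order 5, the trajectory stays in $\mathcal R_{k+1}$, and it must reach the outer circle.

*Step 2: the claim for $d\ge12$.* By (P1) for $L=d-2$, there are $u'\in\mathcal R_k\cap M_{d-2}^k$ tending to $u$ and avoiding the null submanifold $M_{d-1}^k$. They have $\alpha\ne0$ and $\alpha\to0$, so they are admissible for order $d-1$. Apply (iii) for order $d-1$ at $u'$, together with Lemma 5.3(c).

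If $d$ is odd, this gives arbitrarily small $y$ with
$$\sigma_D(y,u')\in\mathcal R_{k+1},\qquad V_D(y,u')<h_k(u'). \tag{5.8}$$

If $d$ is even, it gives the same with $D-1$ in place of $D$. In that case we first follow $X_{D-1}$. The trajectory cannot approach $y=0$, where $V_{D-1}=h_k(u')$. By Lemma 5.3(b) and continuity, it cannot cross any given small circle once $u'$ is close enough to $u$. So it accumulates at an equilibrium in $\mathcal R_{k+1}$. There $\mu_{D-1}=0$, so the equilibrium also solves (5.1) for $L=D$. We again have (5.8), with $y\to0$ as $u'\to u$.

Now follow $X_D$. The part of $|y|\le R$ where $V_D$ is at most its starting value is compact and excludes zero. By Lemma 5.3(a), it consists of good points. Its equilibria are finitely many saddles, all with $y=O(\alpha)$. The trajectory either reaches $|y|=R$ or converges to one of these saddles, which then belongs to $\mathcal R_{k+1}$.

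In the second case, consider $X_D$ on all of $M_{D-1}^{k+1}$ near the saddle. The points whose forward trajectories stay near it lie on a center-stable manifold of codimension one [12]. By (P1), there are points of $\mathcal R_{k+1}\cap M_{D-1}^{k+1}$ off this manifold that tend to the saddle. Their trajectories cross a fixed small annulus in the variable $t$, each in its own leaf, and lose a fixed amount of $h_{k+1}$ in doing so. A limit of their exit points is a point $\sigma_D(y,u')\in\mathcal R_{k+1}$ with smaller $V_D$ than the saddle. It can be taken as close to the saddle as we wish.

We continue from that point. No saddle is met twice, so some trajectory reaches $|y|=R$. Its starting value tends to zero as $u'\to u$. This proves (∗).

*Step 3: the direction of $y$.* Fix a small $\delta$. Take $u'$ in (∗) so close to $u$ that its trajectory crosses $\delta^2\le|y|\le\delta$ and that $\|u'-u\|\le|y|^{D+1}$ on this annulus. We examine a segment in the annulus that joins the inner circle to the outer one. Errors $o(\cdot)$ now refer to $\delta\to0$.

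If $d$ is odd, Lemma 5.2(a) lets us write $t=\hat y^D/D$ with $\hat y=y(1+o(1))$. By (2.5), the time derivative of $\mu\hat y^d$ is
$$d\,|\mu|^2|y|^{2D+2}(1+o(1)).$$
So $\arg(\mu y^d)=o(1)$ at the end of the segment.

If $d$ is even, multiply $A$ by a number of modulus one to make $\mu>0$. This does not change $\mu y^d$. Write $t=t_1+it_2$ and $y^D/D=w_1+iw_2$. By (5.3) and (5.4), up to errors $o(|t|)$,
$$t_1=\Big(1-\frac{D\mu}{S+\mu}\Big)w_1,\quad t_2=\Big(1+\frac{D\mu}{S-\mu}\Big)w_2,\quad\dot t_1=D\mu w_1,\quad\dot t_2=-D\mu w_2.$$
Both factors in parentheses are positive by admissibility. So $|t_2|$ decreases whenever it exceeds a threshold of size $o(\delta^D)$, and it starts at $O(\delta^{2D})$. At the end of the segment $w_2=o(w_1)$, and again $\arg(\mu y^d)=o(1)$.

Let $u'\to u$, using that $\mathcal R_{k+1}$ is closed, and then let $\delta\to0$. This proves (iii).

*Step 4: proof of* (i). Let $u\in\mathcal R_k\cap M_{d-1}^k$ be admissible. If $\mu=0$, then $X_d(u)=0$ and there is nothing to check at $u$.

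If $d\le10$, Lemma 4.2(a) with $p=d-1$ and (P2) for $L=d-1$ give points
$$u+|x|^2\Big(X_d(u)/S_{d-1}+\pi_{d-1}'(u)[\bar\zeta^2Yu]\Big)+o(|x|^2)$$
of $\mathcal R_k\cap M_{d-1}^k$. The directions for $\zeta=1$ and $\zeta=i$ add to a positive multiple of $X_d(u)$.

If $d\ge11$, take the states in (iii) and shift the node $y$. This gives $v=e^fE_D(yz)u\in\mathcal R_k$, with $\|v-u\|^2=O(|y|^d)$ by Lemma 5.2. Modulo $\mathcal P_{d-1}$, the logarithm of $e^fE_D(yz)$ is $-y^dz^d/d+O(y^{d+1})$. So (P2) for $L=d-1$ gives points
$$u+\frac{|y|^d}{d|\mu|}X_d(u)+o(|y|^d)$$
of $\mathcal R_k\cap M_{d-1}^k$. In both cases, the invariance theorem gives (i).

*Step 5: proof of* (ii). Points $s\in M_{d-1}^k$ near a point of $M_d^k$ are admissible, because $\mu_d$ is small there. On each leaf, $h_k$ has a nondegenerate minimum at $\pi_d(s)$, and the flow of $X_d$ converges to it. By (i), $\pi_d$ maps nearby points of $\mathcal R_k\cap M_{d-1}^k$ into $\mathcal R_k$. Composing with $\pi_d$ carries (P1) and (P2) from $L=d-1$ to $L=d$. The case $L=4$, which starts the induction, is Lemma 4.3. ∎

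### 5.3. Escape from stagnation.

**THEOREM 5.5.** *Let $A$ be nonsingular, let $u$ be a stagnation vector of odd order $d\ge11$, and let $m=7+\lfloor\log_2d\rfloor$. There is a $\gamma<1$ with the following properties.*

(a) *Arbitrarily close to $u$ there are initial residuals from which some run of dimension $m$ reaches a residual norm below $\gamma\|u\|$.*

(b) *If $u$ is attracting, this holds for almost every initial residual in a neighborhood of $u$.*

*Proof.* (a) Since $d=2D+1$, we have $(f^2u,u)=0$ for $f\in\mathcal P_D$. So $u\in M_D^0$. The construction of $\sigma_D$, criterion (5.2), and Lemma 5.2(a) use only this and the vanishing moments. Hence on a small punctured disk $0<|y|\le R$, all points $\sigma_D(y,u)$ are good and none is an equilibrium.

Let $\Omega$ be any neighborhood of $u$. For small $y$ with $\mu y^d>0$, we have $\sigma_D(y,u)\in\mathcal R_0\subset\mathcal R_1$ and $V_D<\|u\|^2$. The trajectory from this point reaches $|y|=R$, and it stays in $\mathcal R_1$ by Proposition 5.4. In crossing $R/2\le|y|\le R$, it lowers $V_D$ by an amount bounded below independently of $\Omega$. Runs from $\Omega$ come arbitrarily close to its endpoint.

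(b) Apply the retraction (P1) for $L=d-1$, and then follow $X_d$ for a short fixed time. This defines a continuous map near $u$, independent of $\Omega$, that preserves $\mathcal R_0$. On a small neighborhood $U$ of $u$, its values have norm below $\gamma\|u\|$ for some $\gamma<1$.

Let $\Omega$ be the set of points of $U$ from which no run gets below this norm. If $\Omega$ were not null, it would contain a point of $\mathcal R_0$. The image of that point would lie in $\mathcal R_0$, so runs from $\Omega$ would come arbitrarily close to it. This is a contradiction. ∎

## 6. An example.

Theorem 5.5 gives a fixed reduction. For the next matrices the system can be solved completely.

**THEOREM 6.1.** *Let $d\ge11$ be odd, and let $A_0$ be a real orthogonal matrix with characteristic polynomial $z^{2d}-z^d+1$. For every complex $A$ sufficiently near $A_0$, and any $T$ and $\tau>0$, there is a nonempty open set $U$ of initial residuals with the following properties.*

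(a) *For every $r_0\in U$, the residual norms never fall below $(1-\tau)\|r_0\|$ in restarted GMRES$(L)$ with $L<d$. The same holds for every run of dimension at most $d/6$ with waiting time $T$.*

(b) *For almost every $r_0\in U$, some run of dimension $7+\lfloor\log_2d\rfloor$ has residuals converging to zero.*

*Proof.* First take $A=A_0$ and use an orthonormal eigenvector basis. The eigenvalues form two groups of size $d$, with $\lambda^d=e^{\pm i\pi/3}$. Let $Z$ be the set of vectors with $|s_j|^2=W_\pm/d$ on the two groups, where $W_\pm>0$. On $Z$, the moments below order $d$ vanish, and
$$\mu_d=W_+e^{i\pi/3}+W_-e^{-i\pi/3}\neq0.$$
The form (2.2) is $2\sum_j|s_j|^2(\operatorname{Re}f(\lambda_j))^2$. For nonzero $f\in\mathcal P_{d-1}$, the function $\operatorname{Re}f$ has at most $2d-2$ zeros on the unit circle. So the form is positive definite. Counting dimensions, $Z$ is an open part of $M_{d-1}^0$.

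The vector $-\bar\mu_dA_0^ds$ is tangent to $Z$, so it equals $X_d(s)$. This gives $\dot W_\pm=-W_\pm(2W_\pm-W_\mp)$. Hence the time derivative of $\log(W_+/W_-)$ is $-3(W_+-W_-)$. So $X_d$ points strictly inward on the boundary of the cone $1/2\le W_+/W_-\le2$.

This cone is compact modulo positive scaling, and $X_d$ is homogeneous. For $A$ near $A_0$, the map $\pi_{d-1}$ for $A$ is $C^1$-close to the identity on the unit vectors of the cone. It carries the interior of the cone to a relatively open cone $Z_A\subset M_{d-1}^0$. The field still points inward on the boundary, and $|\mu_d|\ge c\|s\|^2$. So every vector of $Z_A$ is an attracting stagnation vector of order $d$. By (2.5), its trajectory stays in $Z_A$ and tends to zero.

Cover $Z_A$ by open sets that the retractions (P1) map into $Z_A$, and let $W$ be their union. If $\Omega\subset W$ is not null, then $\mathcal R_0$ meets $Z_A$. By Proposition 5.4, it contains arbitrarily short vectors of $Z_A$. So runs from $\Omega$ reach arbitrarily short vectors of $W$ at depth zero.

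It follows that from every $r_0\in W$ outside a null set, some run reaches a vector of $W$ at depth zero with less than half the norm. By Lemma 4.1, the initial residuals from which any run can reach that null set also form a null set. For all other $r_0\in W$, the halving can be repeated indefinitely. This proves (b) on $W$.

Finally, let $U\subset W$ be a small enough neighborhood of a point of $Z_A$. Lemma 2.1 and Theorem 3.1 give (a). ∎

*Example 6.2.* Take $d=2^{19}-1=524287$, $A=A_0$, $T=1$, and $\tau=0.01$. The matrix has condition number one. On $U$, restarted GMRES$(524286)$ never improves the residual by more than one percent. Neither does GMRES-IR$(m,k)$ for any $k<m\le87381$. Yet for almost every $r_0\in U$, GMRES-IR converges with subspaces of dimension at most 25, if the cycle lengths and retained vectors are suitably chosen.

## 7. Conclusion.

The selection of harmonic Ritz vectors can replace an exponentially larger subspace. Near an attracting stagnation vector of odd order $d$, rules with bounded waiting time need dimension greater than $d/6$. With unrestricted selection and variable cycle lengths, dimension $7+\log_2d$ is enough for almost every initial residual. The runs that achieve this shift only values outside the spectral disk $|z|\le\|A\|$, and they do not rely on approximating eigenvectors.

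Several questions remain. Our runs come from nested limits, so we have no useful bound on their length and make no claim about rounding errors or real arithmetic. We also have not proved that logarithmic dimension is necessary. The balance between cost and gain described in section 1 suggests that one vector can do no more than double the order, but we have no proof of this for arbitrary rules. Finally, it would be worthwhile to test whether one or two levels of the construction help a stalled computation in practice.
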